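# Cycles and Chaos in Portfolio Rebalancing with Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fully invested, long-only portfolio of $n\ge3$ assets that is rebalanced repeatedly by mean-variance optimization with positive proportional transaction costs. The covariance matrix is fixed, and each optimal solution becomes the target for the next problem. We ask whether periodic forecasts of the expected returns must lead to asymptotically periodic holdings. We show that they must if and only if the covariance matrix agrees, on budget-neutral trades, with a nonnegative diagonal matrix. For every other covariance matrix, and however small the costs, there are slowly varying periodic forecasts under which almost all initial holdings in an open set evolve chaotically. Their sensitivity to the initial holdings persists under small perturbations of the forecasts. If in addition $n\ge2m+4$, one forecast cycle can approximate any continuous map of an $m$-dimensional cube into itself, on a small copy of that cube. A three-asset example reproduces the tent map exactly.

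*Key words:* convex programming; portfolio optimization; transaction costs; rebalancing; chaos

## 1. Introduction

An investor who faces transaction costs revises her portfolio only in part when her forecasts change. Her present holdings therefore depend on her earlier ones. Best and Hlouskova (2005) give an algorithm for one such revision. In their §§3 and 4 they propose to apply it over a sequence of dates, with slowly changing data and with each optimal solution serving as the next target. This paper concerns the sequence of portfolios so obtained.

Each problem in the sequence is convex, and transaction costs discourage movement. One might thus expect that if the forecasts repeat, the holdings will eventually repeat as well. One might also expect two accounts that start close together, and use the same forecasts, to stay close. Grinold and Kahn (2000, Chapter 14) argue that the dispersion between such accounts is maintained or reduced as forecasts change.

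Both expectations are correct when short sales are unrestricted. Each revision is then a projection, in the tracking-error norm, onto a no-trade region that moves with the forecast. This is the discrete sweeping process of Moreau (1977). Its convergence under periodic data follows from Gubin et al. (1967); for continuous time see Krejčí (1996) and Gudoshnikov and Makarenkov (2017). Hautsch and Voigt (2019) study the convergence of repeated rebalancing with constant data and quadratic costs. On the other hand, Chase et al. (1993) find chaos in a switched flow system. Boldrin and Montrucchio (1986) obtain arbitrary smooth dynamics in optimal growth by choosing the utility function and the discount factor.

We determine exactly when the two expectations are correct for a long-only investor, and we describe what can happen otherwise. In our constructions the covariance matrix and the costs are given, and only the expected returns are chosen. The key idea is that selling out an asset preserves a difference between two accounts, whereas a partial sale hedges it. Suitable combinations of the two enlarge it.

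A prime denotes transposition, $\mathbf 1$ is the vector of ones, and $(a)_+=\max\{a,0\}$. The vector $v_{ij}$ has $-1$ in position $i$, $+1$ in position $j$, and zeros elsewhere. It represents a sale of asset $i$ to buy asset $j$.

Our model problem is

$$
\begin{aligned}
\text{minimize:}\quad&-\mu'x+\tfrac12x'Cx+p'x^++q'x^-\\
\text{subject to:}\quad&x-x^++x^-=\hat x,\quad \mathbf 1'x=1,\\
&x\ge0,\quad x^+\ge0,\quad x^-\ge0.
\end{aligned}\tag{1.1}
$$

Here $\mu$ is the *forecast* of expected returns, $C$ is the covariance matrix, and $p$ and $q$ are the unit costs of purchases and sales. The target $\hat x$ lies in $S=\{x\ge0\mid \mathbf 1'x=1\}$. This is Problem (4.1) of Best and Hlouskova (2005) with unit risk parameter, zero lower bounds, and redundant upper bounds.

Let $R_\mu(\hat x)$ be the optimal $x$. Given forecasts $\mu^1,\mu^2,\ldots$, an *account* is a sequence

$$x^t=R_{\mu^t}(x^{t-1}),\qquad x^0\in S.\tag{1.2}$$

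Thus holdings change only through trading. The account is *asymptotically periodic* if $x^t-y^t\to0$ for some periodic sequence $y^t$.

In §2, we treat the covariance matrices for which (1.2) is well behaved. In §3, we show how forecasts can prescribe a sequence of trades between pairs of assets. These are used in §4 to produce chaos for every remaining covariance matrix, and in §5 to approximate arbitrary dynamics when there are enough assets. Section 6 concludes.

## 2. The Essentially Diagonal Case

The following assumption is in force throughout. It implies that $R_\mu(\hat x)$ is unique and continuous in $(\mu,\hat x)$.

**Assumption 2.1.** *$n\ge3$; $C$ is symmetric, with $v'Cv>0$ for all $v\ne0$ such that $\mathbf 1'v=0$; $p\ge0$, $q\ge0$, and $p_i+q_i>0$ for all $i$.*

**Definition 2.1.** $C$ is *essentially diagonal* if $C=D+a\mathbf 1'+\mathbf 1a'$ for some vector $a$ and some diagonal matrix $D\ge0$. Equivalently, $v'Cv=v'Dv$ whenever $\mathbf 1'v=0$.

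On $S$ the terms involving $a$ merely shift the forecast. This is therefore the diagonal case, whose single-period problem is studied by Best and Hlouskova (2003).

**Lemma 2.1.** *$C$ is essentially diagonal if and only if*

$$v_{ki}'Cv_{kl}\ge0\quad\text{for all distinct } i,k,l,\tag{2.1}$$

$$v_{ij}'Cv_{kl}=0\quad\text{for all distinct } i,j,k,l.\tag{2.2}$$

**Proof.** If $C$ is essentially diagonal, the two left-hand sides equal $D_{kk}$ and $0$.

Conversely, because $v_{kj}-v_{ki}=v_{ij}$, (2.2) and symmetry show that $v_{ki}'Cv_{kl}$ does not depend on the pair $\{i,l\}$. Call its value $D_{kk}$. By (2.1) it is nonnegative. Since $v_{kl}=v_{ki}-v_{li}$, we have $v_{kl}'Cv_{kl}=D_{kk}+D_{ll}$. Hence $H=C-D$ satisfies $2H_{kl}=H_{kk}+H_{ll}$, and we may take $a_k=H_{kk}/2$. □

**Theorem 2.1.** *Let $C$ be essentially diagonal.*

(a) *For all $\mu$ and all $\hat x,\hat y\in S$, $\|R_\mu(\hat x)-R_\mu(\hat y)\|_1\le\|\hat x-\hat y\|_1$.*

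(b) *If the forecasts are periodic, every account is asymptotically periodic.*

**Proof.** (a) We use the exchange argument familiar from separable resource allocation. On $S$ the objective function has the form $\sum_i[f_i(x_i)+c_i(x_i-\hat x_i)]$, with all $f_i$ and $c_i$ convex. Let $x=R_\mu(\hat x)$, $y=R_\mu(\hat y)$, $\delta=x-y$, and $\hat\delta=\hat x-\hat y$. Suppose that

$$\delta_i>\max\{\hat\delta_i,0\}\quad\text{and}\quad\delta_j<\min\{\hat\delta_j,0\}$$

for some $i$ and $j$. For small $\epsilon>0$, the points $x+\epsilon v_{ij}$ and $y-\epsilon v_{ij}$ lie in $S$. Passing to them moves the two arguments of each of $f_i,c_i,f_j,c_j$ toward one another and preserves their sum. By convexity, the sum of the two objective values does not increase. This contradicts uniqueness.

Thus either $(\delta_i)_+\le(\hat\delta_i)_+$ for all $i$, or $(-\delta_i)_+\le(-\hat\delta_i)_+$ for all $i$. Since $\mathbf 1'\delta=\mathbf 1'\hat\delta=0$, either alternative gives (a).

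(b) Akcoglu and Krengel (1987) prove that if $\Phi$ is an $\ell_1$-nonexpansive map of a compact subset of $\mathbb R^n$ into itself, then every orbit of $\Phi$ converges to a periodic orbit. Apply this to the composition of the maps $R_{\mu^t}$ over one forecast cycle. Continuity gives the conclusion at the intermediate dates. □

## 3. Reduction to Trades Between Two Assets

This section replaces the choice of forecasts by the choice of simple trades. Its main result is Lemma 3.2, which supplies the operations used in §§4 and 5.

The Karush-Kuhn-Tucker conditions show that $y\in S$ equals $R_\mu(x)$ if, for some scalar $\nu$, the vector $z=\mu-Cy-\nu\mathbf 1$ satisfies

$$
z_i=p_i\ \text{ if } y_i>x_i,\qquad -q_i\le z_i\le p_i\ \text{ if } y_i=x_i,\qquad z_i=-q_i\ \text{ if } y_i<x_i.\tag{3.1}
$$

When $y_i=0$, any smaller value of $z_i$ is also allowed.

**Definition 3.1.** The *sale* from $i$ to $j$ with threshold $\theta$ is the map

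$$
T_{ij}^\theta(x)=x+\tau v_{ij},\qquad \tau=\min\{x_i,(\tau^*)_+\},\qquad \tau^*=\frac{\theta-v_{ij}'Cx}{v_{ij}'Cv_{ij}}.
$$

At a given $x$ it is a *sellout* if $\tau^*>x_i$, *partial* if $0<\tau^*<x_i$, and *marginal* if $0=\tau^*<x_i$.

**Definition 3.2.** A *program* consists of a reference portfolio $\bar x\in S$ and a finite list of sales with reference thresholds. When the list is applied to $\bar x$, each sale must be of one of these three kinds.

Let $z^\circ=(p-q)/2$ and $\mu^\circ(x)=Cx+z^\circ$.

**Lemma 3.1.** *Let a program lead from $\bar x$ to $\bar y$, and let $\eta>0$. There is a finite list of forecasts, beginning with $\mu^\circ(\bar x)$ and ending with $\mu^\circ(\bar y)$, with the following properties.*

(i) *Consecutive forecasts differ by less than $\eta$ in the maximum norm.*

(ii) *For all initial holdings near $\bar x$ and all forecasts near those listed, (1.2) has the same outcome as the sales of the program. The thresholds depend continuously on the forecasts and take their reference values at the listed forecasts.*

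(iii) *Each threshold can be changed by any small amount, independently of the others, by changing one component of one forecast by that amount.*

**Proof.** It suffices to treat one sale $T^{\bar\theta}_{ij}$. Write $v=v_{ij}$ and $\theta(\mu)=\mu_j-\mu_i-p_j-q_i$.

For any $x$ and $\mu$, put $y=T_{ij}^{\theta(\mu)}(x)$ and choose $\nu$ so that $z_j=p_j$. Then

$$z_i+q_i=v'Cy-\theta(\mu)=(\tau-\tau^*)\,v'Cv.$$

This is negative only if $y_i=0$, and positive only if $\tau=0$. By (3.1), $y=R_\mu(x)$ provided that

$$z_i<p_i,\qquad -q_k<z_k<p_k\quad(k\ne i,j).\tag{3.2}$$

These inequalities persist under small changes in $(x,\mu)$.

Let $\theta_0=v'C\bar x$. For $\theta_0\le\theta\le\bar\theta$, put $y(\theta)=T_{ij}^\theta(\bar x)$ and $\mu(\theta)=Cy(\theta)+z(\theta)$, where

$$z_j(\theta)=p_j,\qquad z_i(\theta)=-q_i+v'Cy(\theta)-\theta\le-q_i,\qquad z_k(\theta)=z_k^\circ\quad(k\ne i,j).$$

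The threshold of $\mu(\theta)$ is $\theta$, and $z(\theta)$ satisfies (3.2). Follow the segment from $\mu^\circ(\bar x)$ to $\mu(\theta_0)$, then the curve $\mu(\theta)$, and then the segment from $\mu(\bar\theta)$ to $\mu^\circ(\bar y)$. Choose finitely many points along this path, including the ends of the three parts, so that (i) holds.

Before the curve, $-q<\mu-C\bar x<p$, so nearby accounts do not trade. On the curve, we use the identity

$$T_{ij}^{\theta_2}\circ T_{ij}^{\theta_1}=T_{ij}^{\max\{\theta_1,\theta_2\}}.$$

Together with (3.2), it shows that nearby accounts undergo, in total, the sale with the last threshold.

After the curve, $-q<\mu-C\bar y<p$, except that the lower inequality for $i$ may fail after a sellout. In that case all nearby accounts hold none of asset $i$. Again there is no trade. All these conclusions persist for nearby forecasts, which proves (ii). For (iii), change component $j$ of $\mu(\bar\theta)$. □

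It is convenient to measure everything from its reference value. Write the holdings before a sale as their reference value plus $\epsilon\delta$, and the threshold as $\bar\theta+\epsilon b\,v_{ij}'Cv_{ij}$. We call $\delta$ the *deviation* and $b$ the *offset*. The deviation of the amount sold is

$$
\delta_i,\qquad b-\frac{v_{ij}'C\delta}{v_{ij}'Cv_{ij}},\qquad\text{or}\qquad\Big(b-\frac{v_{ij}'C\delta}{v_{ij}'Cv_{ij}}\Big)_+\tag{3.3}
$$

for a sellout, a partial sale, or a marginal sale, respectively. For fixed offsets, these formulas define a continuous piecewise affine map from initial to final deviations. We call it the *response* of the program. It is exact on any bounded set of feasible deviations and offsets, once $\epsilon>0$ is small enough.

A holding with positive reference size will be called a *parcel*. An asset is *empty* if none of the accounts under consideration holds it. A sellout into an empty asset moves a parcel without changing it, and a sellout into an occupied asset merges two parcels. As long as one asset is empty, the parcels can therefore be rearranged at will. We do so without further comment.

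**Remark 3.1.** Take $n-1$ parcels of equal reference size and permute them. By Lemma 3.1, the least period of an account, counted in forecast cycles, can be the order of any permutation of $n-1$ objects. Thus the period in Theorem 2.1(b) need not be that of the forecasts.

For distinct $i,k,l$ define the hedge ratio

$$h_{kl}(i)=\frac{v_{kl}'Cv_{ki}}{v_{kl}'Cv_{kl}},\qquad\text{so that}\qquad h_{kl}(i)+h_{lk}(i)=1.\tag{3.4}$$

A *transfer* from $k$ to $i$ through an empty asset $l$ is a partial sale from $k$ to $l$, followed by a sellout from $l$ to $i$. By (3.3), the amount transferred has deviation

$$b-\sum_{j\ne k,l}h_{kl}(j)\,\delta_j.\tag{3.5}$$

A *marginal transfer* begins with a marginal sale instead. Its reference amount is zero and its deviation is the positive part of (3.5).

Suppose now that there are $d$ *idle* parcels, with deviations $r=(r_1,\ldots,r_d)$, and one *working* parcel, with reference size $w$ and deviation $r_0=-\sum_{j=1}^dr_j$. We require $d=0$ or $d\le n-4$. Let the working parcel be divided into two parts, with reference sizes $s$ and $w-s$ and deviations

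$$r_0/2+\alpha\qquad\text{and}\qquad r_0/2-\alpha.$$

The programs below leave the idle parcels unchanged, so we record only $s$ and $\alpha$.

Place the first part in asset $i$, the second in asset $k$, and leave $l$ empty. With $h=h_{kl}(i)$, a transfer from $k$ to $i$ has response

$$\alpha\mapsto(1-h)\alpha+L_{kl}(r)+b,\qquad L_{kl}(r)=-\tfrac12hr_0-\sum_{j=1}^d h_{kl}(i_j)\,r_j,\tag{3.6}$$

where $i_j$ is the asset holding the $j$th idle parcel. If $k$ and $l$ are interchanged and the other placements are kept, then (3.4) gives

$$L_{kl}+L_{lk}=r_0/2.\tag{3.7}$$

**Lemma 3.2.** (a) *There are $i,k,l$ with $0<h=h_{kl}(i)<1$. For any such triple, any $s_0,s_1\in(0,w)$, and any $b$, there is a program from $s_0$ to $s_1$ with response*

$$K_b(\alpha)=\kappa\alpha-hL_{kl}(r)+b,\qquad\kappa=(1-h)^2.$$

(b) *If $C$ is not essentially diagonal, there is a program from $w/2$ to $w/2$ with response $E(\alpha)=\lambda\alpha+L$, where $\lambda>1$ and $L$ is linear in $r$ and the offsets.*

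(c) *If $C$ is not essentially diagonal and $d=0$, there is a program from $1/2$ to $1/2$ whose response $F$ is the maximum or the minimum of two affine functions of $\alpha$. Their slopes are fixed, nonzero, and of opposite signs, and their intercepts are linear in the offsets.*

**Proof.** (a) Among any three assets, let $k,l$ be a pair maximizing $v_{kl}'Cv_{kl}$. Then

$$2v_{kl}'Cv_{ki}=v_{kl}'Cv_{kl}+v_{ki}'Cv_{ki}-v_{li}'Cv_{li}>0.$$

So $h_{kl}(i)>0$, and likewise $h_{lk}(i)>0$.

Choose $s_2$ with $\max\{s_0,s_1\}<s_2<w$. Transfer $s_2-s_0$ from the second part to the first. Then interchange their places and transfer $s_2-s_1$ back. By (3.6), the second transfer has response $\alpha\mapsto(1-h)\alpha-L_{kl}(r)$ plus an arbitrary constant. The composition is $K_b$.

(b), (c) Programs from (a) can be placed before and after any other program, at the cost of a factor $\kappa^2$ in the slopes. We may therefore ignore the initial and final values of $s$. For (b) it is enough to obtain slopes of arbitrarily large absolute value without marginal sales, since a program with negative slope can be run twice. All slopes are taken with respect to the initial $\alpha$. By Lemma 2.1 there are two cases.

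*Case 1: (2.1) fails.* Then $h_0=h_{kl}(i)<0$ for some triple. By (3.6), $M$ transfers of small reference amounts have slope $(1-h_0)^M$, which proves (b).

For (c), put the second part in $l$ and make a marginal transfer to $i$ through $k$. The response is

$$\alpha+(b-(1-h_0)\alpha)_+=\max\{\alpha,\ h_0\alpha+b\}.$$

*Case 2: (2.1) holds and (2.2) fails.* All hedge ratios now lie in $[0,1]$. Moreover, $h_{kl}(j)-h_{kl}(i)=v_{kl}'Cv_{ij}/v_{kl}'Cv_{kl}$. Hence there are distinct $i,j,k,l$ with

$$0\le h_1=h_{kl}(i)<h_2=h_{kl}(j)\le1.$$

Put the first part in $i$ and the second in $k$, and make a partial sale from $k$ to $l$. Call the new parcel in $l$ the *reserve*. The two main parts now have slopes $u_1$ and $-u_0$, where $u_1=1$ and $u_0=1-h_1>0$.

We perform $M$ rounds. Before round $c$, the main parts have slopes $\sigma u_{c-1}$ and $-\sigma u_c$, for some $\sigma=\pm1$. Place them in $i$ and $j$, respectively, and place the reserve in $k$. Transfer from $k$ to $i$ through $l$, using a reference amount small enough that the reserve lasts for all $M$ rounds. By (3.5), the part in $i$ acquires slope $\sigma u_{c+1}$, where

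$$u_{c+1}=h_2u_c+(1-h_1)u_{c-1}.$$

The characteristic polynomial of this recurrence has value $h_1-h_2<0$ at $1$. Its roots have positive sum and negative product. They therefore satisfy $\lambda_+>1$ and $-\lambda_+<\lambda_-<0$. The coefficient of $\lambda_+^c$ in $u_c$ is $(u_1-\lambda_-u_0)/(\lambda_+-\lambda_-)>0$. Thus $u_c\to\infty$ and $u_{c+1}/u_c\to\lambda_+$.

After round $M$, merge the reserve with the part in $j$. Two parts remain, with slopes $\pm u_{M+1}$. This proves (b).

For (c), choose $M$ with $u_{M-1}<u_M<u_{M+1}$ and make the last transfer marginal. The slopes of the three parcels sum to zero. The final deviation of the reserve is therefore the minimum of two affine functions with slopes

$$\sigma(u_M-u_{M-1})\qquad\text{and}\qquad-\sigma(u_{M+1}-u_M).$$

Merge the two main parts and regard the reserve as the first part. □

## 4. Chaotic Rebalancing

We first illustrate the construction with an example that can be checked by hand.

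**Example 4.1.** Let $n=3$, $\beta=(6,2,1)'$, $C=(I+\beta\beta')/1000$, and $p_i=q_i=0.01$. The forecasts have period five and are given in Table 4.1. Start from $(s,0,1-s)'$ with $0\le s\le\frac12$, and put $a=\max\{s,\frac12-s\}$ and $\tilde s=1-2a$. On $S$,

$$1000\,v_{31}'Cx=4+27x_1+6x_2,\qquad1000\,v_{32}'Cx=6x_1+3x_2.$$

These identities give the multipliers in the last column, which satisfy (3.1).

**Table 4.1. One Forecast Cycle**

| Date | $1000\mu'$ | Optimal holdings | $1000z'$ |
|---|---|---|---|
| 1, $s\le\frac14$ | $(20,\ 21.5,\ 0)$ | $(s,\ \frac12-2s,\ \frac12+s)$ | $(3-15s,\ 10,\ -10)$ |
| 1, $s\ge\frac14$ | $(20,\ 21.5,\ 0)$ | $(s,\ 0,\ 1-s)$ | $(6-27s,\ 11.5-6s,\ -10)$ |
| 2 | $(20,\ -20,\ 0)$ | $(a,\ 0,\ 1-a)$ | $(10,\ 21a-26,\ 27a-6)$ |
| 3 | $(20,\ 23,\ 0)$ | $(a,\ \tilde s,\ a)$ | $(-15a,\ 10,\ -10)$ |
| 4 | $(-20,\ -10,\ 0)$ | $(0,\ \tilde s,\ 1-\tilde s)$ | $(-14-6\tilde s,\ -3\tilde s,\ 10)$ |
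| 5 | $(20,\ -20,\ 0)$ | $(\tilde s,\ 0,\ 1-\tilde s)$ | $(10,\ 21\tilde s-26,\ 27\tilde s-6)$ |

One cycle replaces $s$ by $\tilde s=\min\{2s,1-2s\}$. The weight of the first asset thus follows the tent map over the range from 0% to 50%.

The next theorem shows that such behavior requires no special choice of $C$ or of the costs.

**Theorem 4.1.** *Suppose $C$ is not essentially diagonal, and let $\eta>0$. There are forecasts $\bar\mu^t$ of some period $N$ with $\|\bar\mu^{t+1}-\bar\mu^t\|_\infty<\eta$, a closed interval $J\subset(0,1)$ of positive length, and numbers $\eta_0,\rho>0$ with the following properties. Put*

$$\Gamma=\{(s,1-s,0,\ldots,0)'\mid s\in J\},\qquad U=\{x\in S\mid x_1\in J,\ x_3+\cdots+x_n\le\eta_0\}.$$

*Let $\mu^t$ be any forecasts, periodic or not, with $\|\mu^t-\bar\mu^t\|_\infty\le\eta_0$ for all $t$.*

(a) *Each cycle of dates $cN+1,\ldots,(c+1)N$ maps $U$ into $\Gamma$. The new value of $x_1$ is a continuous piecewise affine function of the old one, and all its slopes have absolute value at least $4$.*

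(b) *For every account $y^t$, and for almost every $x^0\in U$ with respect to Lebesgue measure on $S$,*

$$\limsup_{t\to\infty}\|x^t-y^t\|_1\ge\rho.$$

(c) *If $\mu^t$ is periodic, then for almost every $x^0\in U$ the account $x^t$ is not asymptotically periodic.*

**Proof.** (a) Use Lemma 3.2 with $d=0$ and reference portfolio $(\frac12,\frac12,0,\ldots,0)'$. Begin by selling out assets $3,\ldots,n$ into asset 2. This leaves $x_1$ unchanged.

For the moment, set the offsets in $E$ and $F$ to zero. Then $E(\alpha)=\lambda\alpha$, and $F$ has its kink at the origin. Let its slopes be $a_1$ and $a_2$, and put

$$\gamma=\frac{\max\{|a_1|,|a_2|\}}{|a_1|+|a_2|}<1.$$

Given an interval, choose $b$ so that $F\circ K_b$ takes equal values at its endpoints. The kink then divides the interval into two pieces, each at most a fraction $\gamma$ of the whole. Both are mapped affinely onto the same new interval.

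Start with $[-1,1]$ and perform $M$ such stages. We obtain $2^M$ pieces of length at most $2\gamma^M$, all mapped affinely onto a common interval. Next apply $K_0$ until this interval has length at most $1/\kappa$. Apply $E$ as many times as is possible without exceeding that length. Finally apply a map $K_b$ that centers the interval at the origin.

The final length lies in $(1/\lambda,1]$. The complete response therefore maps $[-1,1]$ into $[-\frac12,\frac12]$, with slopes of absolute value at least $1/(2\lambda\gamma^M)$. Fix $M$ so that this is at least $4$.

Changing the offsets changes only the intercepts in $K_b$, $E$, and $F$. At each stage the next kink lies in the interior of the image of every existing piece. By induction over the stages, sufficiently small changes leave $2^M$ pieces, with the same slopes and with nearby endpoints. The image stays in $[-1,1]$, and the lengths of the pieces stay bounded away from zero.

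Apply Lemma 3.1 to this program, with $\eta/2$ in place of $\eta$. Choose $\epsilon>0$ small and implement the chosen offsets by Lemma 3.1(iii). The first and last forecasts coincide, so the list can be repeated periodically with steps smaller than $\eta$. This defines $\bar\mu^t$. Part (a) follows with $J=[\frac12-\epsilon,\frac12+\epsilon]$ and $\eta_0$ sufficiently small. We have also shown that all pieces have length at least some $\rho>0$, uniformly over the cycles and the permitted forecasts.

(b) By Lemma A.1 (see the appendix), for almost every $x_1^0\in J$ there are infinitely many $c$ with $|x_1^{cN}-y_1^{cN}|>\rho/2$. On $S$ we have $\|x-y\|_1\ge2|x_1-y_1|$. Fubini's theorem gives (b).

(c) Suppose $x^0\in U$ and $x^t-y^t\to0$ with $y^t$ periodic. By continuity, $y^t$ is an account, and by (a), $y^0\in\Gamma$. Thus $y_1^0$ is a fixed point of the composition of the first $c$ cycle maps, for some $c\ge1$. Each such composition has finitely many affine pieces, none of slope $1$. Hence only countably many accounts $y^t$ can occur. By (b), each attracts a null set of initial holdings. □

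Theorem 2.1, its proof, and Theorem 4.1(c) give the classification.

**Corollary 4.1.** *Under Assumption 2.1, the following are equivalent.*

(i) *$C$ is essentially diagonal.*

(ii) *For every forecast, rebalancing does not increase the $\ell_1$ distance between any two portfolios.*

(iii) *For every periodic sequence of forecasts, every account is asymptotically periodic.*

## 5. Approximation of Arbitrary Dynamics

With more assets, the map for one forecast cycle can be prescribed almost freely. The difficulty is that every partial sale reacts to all the other holdings, through terms such as $L_{kl}(r)$ in (3.6). We first show that these terms can be cancelled in the limit.

**Definition 5.1.** A map of deviations, between two given reference portfolios, is *attainable* if it is a limit of responses of programs between them, uniformly on bounded sets.

Compositions of attainable maps are attainable, and so are their limits in the same sense.

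**Lemma 5.1.** *Suppose $C$ is not essentially diagonal and there are at most $n-4$ idle parcels. Let the working parcel be undivided, let $0<s<w$, and let*

$$\phi(r_0)=a_1r_0+a_2(r_0)_++b,$$

*with arbitrary real coefficients. The map that leaves the idle parcels unchanged and divides the working parcel into parts with reference sizes $s$, $w-s$ and deviations $\phi(r_0)$, $r_0-\phi(r_0)$ is attainable.*

**Proof.** Divide the working parcel by a partial sale into two parts of reference size $w/2$. Consider the attainable maps of $\alpha$ that preserve this reference portfolio and the idle parcels. They include the reflection $\alpha\mapsto-\alpha$, obtained by interchanging the parts.

Let $\mathcal L$ be the set of affine functions $L(r)$ for which $\alpha\mapsto\alpha+L(r)$ is attainable. By composition and reflection, $\mathcal L$ is a closed additive group. We claim that it is a linear space.

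Let $K(\alpha)=P+a(\alpha-P)$ be attainable, where $0<a<1$ and $P$ is affine in $r$. Such maps exist by Lemma 3.2(a). Write the map of Lemma 3.2(b) as $E(\alpha)=Q+\lambda(\alpha-Q)$. By Dirichlet's approximation theorem there are integers $c,e\to\infty$ with $a^c\lambda^e\to1$. Along these integers,

$$K^c(E^e(\alpha))=P+a^c\lambda^e(\alpha-Q)+a^c(Q-P)\ \longrightarrow\ \alpha+P-Q.$$

Thus $P-Q\in\mathcal L$. Conjugating $E$ by the reflection gives $P+Q\in\mathcal L$, and hence

$$2P\in\mathcal L.\tag{5.1}$$

Now let $L\in\mathcal L$. The map $\alpha\mapsto K^c(\alpha+L)$ has the same form as $K$, with $a^c$ in place of $a$ and $P+a^cL/(1-a^c)$ in place of $P$. Applying (5.1) to both maps gives $2a^cL/(1-a^c)\in\mathcal L$. A closed group containing arbitrarily small positive multiples of $L$ contains all real multiples of $L$. This proves the claim.

Apply (5.1) to the maps of Lemma 3.2(a), for both orders of $k,l$ and for all $b$. We find that $\mathcal L$ contains the constants, $L_{kl}$, and $L_{lk}$. By (3.7) it contains $r_0$.

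It follows that $\alpha\mapsto\kappa\alpha$ is attainable. So is the limit of its iterates, $\alpha\mapsto0$. A marginal transfer with zero offset has response $\alpha+(L_{kl}-h\alpha)_+$. Adding $L_{kl}/h$ before it and subtracting $L_{kl}/h$ after it gives $\alpha+h(-\alpha)_+$. Since $0<h<1$, the iterates of this map converge to $(\alpha)_+$.

We can now set $\alpha$ to zero, add a nonnegative multiple of $r_0$, take the positive part, reflect if desired, and add any element of $\mathcal L$. In particular, we can set

$$\alpha=\big(\phi(r_0)-r_0/2+hL_{kl}(r)\big)/\kappa.$$

Finish with the program $K_0$ from $w/2$ to $s$. The first part then has deviation $\phi(r_0)$. □

Let $B=[-1,1]^m$, let $\bar x$ be the equally weighted portfolio of assets $1,\ldots,m+1$, and put

$$X_\epsilon(r)=\bar x+\epsilon\sum_{i=1}^m r_i\,v_{m+1,i},\qquad r\in B.$$

**Theorem 5.1.** *Suppose $C$ is not essentially diagonal, $m\ge1$, and $n\ge2m+4$. Let $g:B\to B$ be continuous, let $0<\zeta<1$, and let $\eta>0$. There is a continuous piecewise affine map $\tilde g:B\to B$ with*

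$$\max_{r\in B}\|\tilde g(r)-g(r)\|_\infty\le\zeta$$

*and with the following property. For every sufficiently small $\epsilon>0$, there are periodic forecasts with $\|\mu^{t+1}-\mu^t\|_\infty<\eta$ under which one cycle of (1.2) maps $X_\epsilon(r)$ to $X_\epsilon(\tilde g(r))$ for all $r\in B$.*

**Proof.** We keep separate registers for input and output, as is done for narrow neural networks by Hanin and Sellke (2017). Call the first $m$ parcels the inputs, and the remaining one the *balancing parcel*. By Lemma 5.1, split from the latter $m$ output parcels of deviation zero. There are now $2m+1$ parcels. Since $2m\le n-4$, the lemma applies to each of them.

We can send deviation $\phi(r_i)$ from parcel $i$ to parcel $j$ without changing the reference portfolio. To do so, split from $i$ a part with deviation $\phi(r_i)$ and merge it into $j$. Then split from $j$ a part with the same reference size and deviation zero, and merge it into $i$.

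Use the deviations of the inputs and outputs as coordinates in $\mathbb R^{2m}$. By sending to the balancing parcel, we attain every map

$$r_i\mapsto a_1r_i+a_2(r_i)_++b\tag{5.2}$$

of one coordinate. If we send $ar_i$ or $a(r_i)_+$ from $i$ to $j$, with $a<1$, the change in $r_i$ can be undone by a map (5.2). By repetition, we can add any real multiple of $r_i$ or of $(r_i)_+$ to $r_j$ and leave the other coordinates unchanged. In particular, all affine maps of $\mathbb R^{2m}$ are attainable.

Let $r\in\mathbb R^m$ denote the inputs. For $u\ne0$, make an invertible affine change of the inputs so that the first equals $u'r+b$. Add a multiple of its positive part to an output, and undo the change. In this way each output can be made any finite linear combination of functions $(u'r+b)_+$. Such combinations are uniformly dense in the continuous functions on $B$ (Leshno et al. 1993). Choose them to approximate $(1-\zeta/2)g$ to within $\zeta/4$.

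Interchange the input and output coordinates by a linear map, and merge the $m$ additional parcels into the balancing parcel. The reference portfolio is again $\bar x$. Choose a program whose response $\tilde g$ is within $\zeta/4$ of this attainable map on $B$. Then $\tilde g(B)\subset B$, and $\tilde g$ is within $\zeta$ of $g$. Lemma 3.1 supplies the periodic forecasts, as in the proof of Theorem 4.1. □

**Remark 5.1.** The cube $X_\epsilon(B)$ is exactly invariant, so the accounts in it follow $\tilde g$ forever. The approximation to $g$ concerns one cycle. The admissible values of $\epsilon$ and the length of the cycle depend on $g$, $\zeta$, $\eta$, $C$, and the costs.

## 6. Conclusion

We have considered repeated long-only mean-variance rebalancing of three or more assets with positive proportional transaction costs. If the covariance matrix is essentially diagonal, accounts never move apart in the $\ell_1$ norm, and periodic forecasts lead to asymptotically periodic holdings. For every other covariance matrix, slowly varying periodic forecasts can produce chaos that persists under small perturbations. With $2m+4$ assets they can also approximate any continuous map of a small $m$-dimensional cube into itself.

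The forecasts used here are constructed for the purpose, and they repeatedly lead the investor to sell out positions. We have not determined how often accounts diverge under a given statistical model of forecasts. The corresponding classifications for power utility and for general linear constraints also remain open.

## Appendix

The following lemma was used in Theorem 4.1. Its proof is the variation estimate of Lasota and Yorke (1973), applied to a sequence of maps.

**Lemma A.1.** *Let $\phi_1,\phi_2,\ldots$ map a compact interval $J$ into itself. Suppose each is affine, with slope of absolute value at least $4$, on each member of some partition of $J$ into intervals of length at least $\rho>0$. Put $s_c=\phi_c(s_{c-1})$. For any real sequence $a_c$ and almost every $s_0\in J$, we have $|s_c-a_c|>\rho/2$ for infinitely many $c$.*

**Proof.** Let $s_0$ be uniformly distributed on a subinterval of $J$. The density $f_c$ of $s_c$ is a step function, which we extend by zero outside $J$. Let $V(f)$ be the sum of the absolute values of the jumps of $f$, and let $V_I(f)$ count only the jumps interior to an interval $I$. For $f\ge0$, the two end values on $I$ sum to at most $V_I(f)+2\min_If$. Hence

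$$V(f1_I)\le2V_I(f)+\frac2{|I|}\int_If.$$

Each affine piece divides the variation by at least $4$. Summing over the pieces gives

$$V(f_c)\le\tfrac12V(f_{c-1})+\frac1{2\rho}.$$

Thus $\limsup_cV(f_c)\le1/\rho$. Since $f_c\le V(f_c)/2$,

$$\limsup_{c\to\infty}\Pr\{|s_c-a_c|\le\rho/2\}\le\tfrac12.$$

Let $Z$ be the set of $s_0$ for which $|s_c-a_c|\le\rho/2$ for all large $c$. By Fatou's lemma, $Z$ occupies at most half of the chosen subinterval. The subinterval was arbitrary, so $Z$ is null by the Lebesgue density theorem. □
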